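# Learning the Eigenbasis: Near-Minimax Rates for Over-parameterized Gradient Flow with Evolving Eigenfunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernels whose eigenfunctions are learned by gradient flow. The model is matrix regression with coefficient $UV^\top$, where both factors are trained from a small initialization, with no penalty and no rank constraint. Up to logarithmic factors, training lowers the effective span dimension (ESD) to that of a kernel built from the unknown singular vectors, and the early-stopped flow attains the minimax risk. The signal need not have low rank or a spectral gap, and the design may be correlated. No method that learns only eigenvalues achieves this reduction. The underlying theorem is deterministic: the flow has a low-rank bias whenever the loss has a bounded restricted condition number. In particular, the flow run to convergence recovers a $d\times d$ matrix of rank $r$ to accuracy $\varepsilon$ from $O(rd\log^8(d/\varepsilon))$ Gaussian measurements, whatever the condition number of the matrix. Earlier analyses of small initialization need near-isometric measurements and at least $r^2d$ samples.

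## 1. Introduction

A trained network can outperform its initial kernel because training changes which functions the kernel favors. Huang et al. (2025) measure this effect by the effective span dimension. They show that an ESD of $K$ at noise level $\sigma^2$ corresponds to a minimax risk of order $\sigma^2K$. They also give conditions under which over-parameterized gradient flow (OP-GF) does not increase the ESD. That result keeps the eigenbasis fixed, and they leave evolving eigenfunctions as an open problem.

The direct way to let the eigenbasis move is to replace the scalar products $a_j\beta_j$ in OP-GF by a matrix product $UV^\top$. This leads to a second open problem. Implicit regularization in matrix factorization has been studied since Gunasekar et al. (2017), but the guarantees for small initialization assume a restricted isometry constant of order at most $r^{-1/2}$ (Li et al., 2018; Stöger and Soltanolkotabi, 2021; Soltanolkotabi et al., 2023). This assumption costs $r^2d$ samples, multiplied by a power of the condition number of the signal, and it excludes correlated designs. Nuclear-norm regularization needs only $rd$ samples and a restricted eigenvalue condition (Candès and Plan, 2011; Negahban and Wainwright, 2011).

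We show that the unregularized flow matches the convex method up to logarithmic factors. Our results are as follows.

(i) Under a bounded restricted condition number, the flow stays near matrices of rank $r$ times a polylogarithmic factor, and it approaches a rank-$r$ target at rate $1/t$ down to the noise level (Theorem 3.3). Without noise, early stopping is unnecessary (Theorem 3.4 and Corollary 4.4).

(ii) For signals with arbitrary singular values, the learned kernel has near-oracle ESD and the flow has near-minimax risk. The stopping time does not depend on the signal (Theorem 4.2).

(iii) Rotation of the eigenbasis is necessary. For every fixed basis there is a signal whose ESD remains of order $d^2$ under all choices of eigenvalues, whereas the flow reaches $d$ times a polylogarithmic factor (Proposition 4.3).

Appendix A discusses earlier work and the tools we borrow. The proofs are in Appendices B and C.

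*Notations.* We write $a\lesssim b$ if $a\le Cb$. The constant is universal in Section 3 and Appendix B. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. The Frobenius, operator and nuclear norms are $\|A\|_F$, $\|A\|$ and $\|A\|_*$. Put
$$\|A\|_{(k)}^2=\sum_{i\le k}s_i(A)^2,\qquad \operatorname{tail}_k(A)=\sum_{i>k}s_i(A).$$
Splitting $A$ after its $k$ leading singular values gives
$$|\langle A,B\rangle|\le\|A\|_{(k)}\big(\|B\|_F+\|B\|_*/\sqrt k\big).\tag{1}$$

## 2. Background on Matrix Regression and Learned Kernels

We observe $n$ independent samples from
$$y=f^*(A)+\epsilon,\qquad f^*(A)=\langle A,\Theta^*\rangle,\qquad A,\Theta^*\in\mathbb R^{d_1\times d_2},\quad d_1\le d_2.\tag{2}$$
The noise has variance $\sigma_0^2$, and $\sigma^2=\sigma_0^2/n$.

**Effective span dimension.** For a kernel $\mathbf k$, let $P_K$ be the $L^2$ projection onto its $K$ leading eigenfunctions, or onto all of them if there are fewer. The ESD of Huang et al. (2025) is
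$$d^\dagger(\mathbf k)=\min\{K\ge1:\ \|f^*-P_Kf^*\|_{L^2}^2\le K\sigma^2\}.$$
Our theorems hold under any tie-breaking rule.

**The flow.** Let $U\in\mathbb R^{d_1\times m}$ and $V\in\mathbb R^{d_2\times m}$. The predictor $\langle A,UV^\top\rangle$ is linear in the features $U^\top A$, whose kernel is
$$\mathbf k_U(A,A')=\langle U^\top A,U^\top A'\rangle.$$
For a loss $\mathcal L$, we train both factors by
$$\dot U_t=-G_tV_t,\qquad \dot V_t=-G_t^\top U_t,\qquad X_t=U_tV_t^\top,\quad G_t=\nabla\mathcal L(X_t).\tag{3}$$
If all matrices are diagonal, this is the two-factor OP-GF of Li and Lin (2024). In general the singular vectors of $U_t$ rotate, and the eigenfunctions of $\mathbf k_{U_t}$ rotate with them.

**The oracle ESD.** Define
$$r^*=\min\Big\{r\ge1:\ \sum_{i>r}s_i(\Theta^*)^2\le rd_2\sigma^2\Big\},\qquad K^*=d_2r^*.$$
Under an isotropic design, each eigenvector of $UU^\top$ contributes a block of $d_2$ eigenfunctions. By the Eckart–Young theorem, $K^*$ is then the smallest ESD among all kernels $\mathbf k_U$, counted in whole blocks. It is attained by taking the left singular vectors of $\Theta^*$ as the eigenvectors.

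## 3. Adaptive Eigenfunctions via Over-parameterized Gradient Flow

This section is deterministic. We assume that $\mathcal L$ is bounded below and has a locally Lipschitz gradient, so that (3) has a unique global solution.

**Definition 3.1.** For $\kappa\ge1$, the loss is *$(k,\kappa)$-regular* if, for all $X,X'$ and $\Delta=X-X'$,
$$\mathcal L(X)-\mathcal L(X')-\langle\nabla\mathcal L(X'),\Delta\rangle\ge\kappa^{-1}\|\Delta\|_F^2-\operatorname{tail}_{2k}(\Delta)^2,\tag{4}$$
$$\|\nabla\mathcal L(X)-\nabla\mathcal L(X')\|_{(k)}\le\|\Delta\|_F+\operatorname{tail}_{2k}(\Delta).\tag{5}$$

These are restricted strong convexity and restricted smoothness. The smoothness constant is normalized to one by rescaling time.

**Example 3.2.** Let $\mathcal L(X)=\frac12\|\mathcal AX-\mathbf y\|_2^2$, where the linear map $\mathcal A$ satisfies
$$\frac4\kappa\|B\|_F^2\le\|\mathcal AB\|_2^2\le\|B\|_F^2\qquad\text{whenever }\operatorname{rank}B\le2k.\tag{6}$$
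Then $\mathcal L$ is $(k,\kappa)$-regular. To see this, split $\Delta=\Delta_1+\Delta_2$ after its $2k$ leading singular values. Both $\|\Delta_2\|_F$ and $\|\mathcal A\Delta_2\|_2$ are at most $\operatorname{tail}_{2k}(\Delta)$. Now (4) follows from $\|\mathcal A\Delta\|_2^2\ge\frac12\|\mathcal A\Delta_1\|_2^2-\|\mathcal A\Delta_2\|_2^2$, and (5) follows from $\|\mathcal A^*z\|_{(k)}\le\|z\|_2$.

Write $W_t=\binom{U_t}{V_t}$. We assume that the $d_1$-th largest eigenvalue of $U_0^\top U_0-V_0^\top V_0$ is positive, and denote it by $\alpha^2$. Two standard initializations qualify.

- If $U_0=\Lambda^{1/2}$ with $\Lambda\succ0$ and $V_0=0$, then $\alpha^2=\lambda_{\min}(\Lambda)$. The initial kernel may be arbitrarily misaligned.
- If $W_0$ has full row rank, then $\alpha\ge s_{d_1+d_2}(W_0)$. This covers Gaussian initialization with $m\ge4(d_1+d_2)$.

**Theorem 3.3.** There is a universal constant $C_0$ with the following property. Let $Z$ have rank at most $r$, where $r\ge1$. Let $T>0$ and $\ell\ge1$, let $k\ge C_0(\kappa\ell)^8r$ be an integer, and put $R=k+T\|Z\|_F$. Suppose that

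1. $\mathcal L$ is $(k,\kappa)$-regular;
2. $\|\nabla\mathcal L(Z)\|_{(k)}\le\sqrt k/T$;
3. $T\|W_0\|_F^2\le R^{-C_0\kappa}$ and $T\alpha^2\ge e^{-\ell}$.

Then, for every $t\in(0,T]$,
$$\|X_t-Z\|_F\lesssim\frac{\kappa\sqrt k}{t},\qquad \mathcal L(X_t)-\mathcal L(Z)\lesssim\frac{\kappa k}{t^2},\qquad \sum_{i>k}s_i(W_t)^2\le\frac1{TR^2}.$$

Condition 2 holds whenever $1/T\ge\|\nabla\mathcal L(Z)\|$. Thus $1/T$ plays the role of the penalty level in nuclear-norm regularization. For bounded $\kappa$, Condition 3 is met by a polynomially small initialization, and $\ell$ is then logarithmic. The smallest nonzero singular value of $Z$ appears nowhere.

In the noiseless case, the flow remains near $Z$ at all later times.

**Theorem 3.4.** In Theorem 3.3, let $\mathcal L(X)=\frac12\|\mathcal A(X-Z)\|_2^2$ with $\mathcal A$ satisfying (6). Let $\varsigma\in(0,1]$ be a lower bound on the nonzero singular values of $\mathcal A$. For a sufficiently large universal constant $C_*$, put
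$$\rho=C_*\,\ell^{3/2}d_1\varsigma^{-2}(\kappa k)^{1/4}T^{-1/2}.$$
If $\rho^2\le\|Z\|_F$, then $W_t$ converges, $\mathcal L(X_t)\to0$, and
$$\sup_{t\ge T}\|X_t-Z\|_F\lesssim\rho\|Z\|_F^{1/2}.$$

## 4. ESD Reduction and Minimax Rates

We return to model (2), with loss $\mathcal L(X)=\frac1{4n}\sum_i(y_i-\langle A_i,X\rangle)^2$.

**Assumption 4.1.** We have $\operatorname{vec}(A)=\Sigma^{1/2}\xi$, where $\kappa_0^{-1}I\preceq\Sigma\preceq I$ and $\xi$ is centered and isotropic with sub-Gaussian norm at most $\psi_0$. The noise is centered and independent of $A$, with sub-Gaussian norm at most $\psi_0\sigma_0$.

**Theorem 4.2.** Suppose Assumption 4.1 holds, and fix $b\ge1$. There are $c,\gamma_0>0$, depending only on $(\kappa_0,\psi_0,b)$, such that for each $\gamma\ge\gamma_0$ the following holds with a constant $C=C(\kappa_0,\psi_0,b,\gamma)$. Let $n\ge3$, and suppose that
$$\|\Theta^*\|_F\le\sigma_0n^b,\qquad n\ge CK^*\log^8n,\qquad \|W_0\|_F^2\le\sigma_0n^{-\gamma_0},\qquad \alpha^2\ge\sigma_0n^{-\gamma}.$$
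Put $T=c/(\sigma\sqrt{d_2})$. With probability at least $1-4e^{-d_2}$,
$$d^\dagger(\mathbf k_{U_T})\le CK^*\log^8n,\qquad \|X_T-\Theta^*\|_F^2\le C\sigma^2K^*\log^8n.$$

The kernel and the predictor are learned from the same sample. The risk bound concerns the flow itself, so no oracle-tuned estimator is involved. The next result shows that both conclusions are close to the best possible kind.

**Proposition 4.3.** Suppose Assumption 4.1 holds.

(1) Let the noise be Gaussian, and let $r\le d_1$ and $rd_2\le n$. Over the signals with $K^*\le rd_2$ and $\|\Theta^*\|_F\le\sigma_0$, the minimax squared Frobenius risk is at least a universal constant times $\sigma^2rd_2$.

(2) For every orthonormal system $\{\phi_j\}$ in $L^2$, there is a rank-one $\Theta^*$ with $\|\Theta^*\|_F=\sigma_0$ such that every kernel with eigenfunctions $\{\phi_j\}$ satisfies
$$d^\dagger\ge\min\Big\{\frac{d_1d_2}{36\kappa_0^2},\ \frac n{2\kappa_0}\Big\}.$$
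The eigenvalues may depend on both the data and $\Theta^*$.

For example, take $d_1=d_2=d$ and $n=d^2$, and apply part (2) to the eigenbasis of the initial kernel. For the resulting signal, the flow lowers the ESD from order $d^2$ to $O(d\log^8d)$. Any procedure that only changes eigenvalues leaves it of order $d^2$.

**Corollary 4.4.** In Assumption 4.1, let $\xi$ be Gaussian and let there be no noise. Suppose that $\operatorname{rank}\Theta^*\le r$, $\|\Theta^*\|_F=1$ and $0<\varepsilon<1/2$. There is $\gamma_0=\gamma_0(\kappa_0)$ such that for each $\gamma\ge\gamma_0$ the following holds with $C=C(\kappa_0,\gamma)$. If
$$\|W_0\|_F^2\le(\varepsilon/d_2)^{\gamma_0},\qquad \alpha^2\ge(\varepsilon/d_2)^{\gamma},\qquad Crd_2\log^8(d_2/\varepsilon)\le n\le d_1d_2/4,$$
then with probability at least $1-3e^{-d_2}$ the flow converges to an interpolant $X_\infty$ with $\|X_\infty-\Theta^*\|_F\le\varepsilon$.

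## 5. Discussion

In matrix regression, plain gradient flow finds a kernel that is nearly as well aligned as one designed with knowledge of the signal. This answers the question on evolving eigenfunctions for the matrix form of two-factor OP-GF. It also shows that near-isometry and the $r^2d$ sample size are not needed for the implicit low-rank bias.

Several limitations remain. We treat continuous time, two factors, and width $m\ge d_1$. We have not optimized the powers of $\kappa$ and $\ell$. The sample size depends logarithmically on the initialization, so we do not describe the limit $\alpha\to0$ at fixed $n$. Finally, matrix completion and rank-one measurements do not satisfy (6) with bounded $\kappa$ at near-optimal sample sizes, and nonlinear activations are not covered.

## References

- Arora, Cohen, Hazan (2018). On the optimization of deep networks: implicit acceleration by overparameterization. ICML.
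- Candès, Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory.
- Cheng, Kiani, Lu, Radhakrishnan (2026). Exact dynamics and finite-sample trajectory recovery of linear recursive feature machines. arXiv:2610.09196.
- Ding, Qin, Jiang, Zhou, Zhu (2022). A validation approach to over-parameterized matrix and image recovery.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Ge, Jin, Zheng (2017). No spurious local minima in nonconvex low rank problems. ICML.
- Gunasekar, Woodworth, Bhojanapalli, Neyshabur, Srebro (2017). Implicit regularization in matrix factorization. NeurIPS.
- Hiai, Kosaki (1999). Means for matrices and comparison of their norms. Indiana Univ. Math. J.
- Huang, Li, Li, Lin (2025). Alignment-sensitive minimax rates for spectral algorithms with learned kernels. arXiv:2509.20294.
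- Jain, Tewari, Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS.
- Li, Lin (2024). Improving adaptivity via over-parameterization in sequence models. NeurIPS.
- Li, Lin (2025). Supporting evidence for the adaptive feature program across diverse models. arXiv:2511.09425.
- Li, Luo, Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR.
- Li, Ma, Zhang (2018). Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT.
- Li, Wang, Lee, Arora (2022). Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS.
- Liaw, Mehrabian, Plan, Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis.
- Min, Tarmoun, Vidal, Mallada (2021). On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML.
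- Negahban, Wainwright (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. Ann. Statist.
- Shalev-Shwartz, Gonen, Shamir (2011). Large-scale convex minimization with a low-rank constraint. ICML.
- Soltanolkotabi, Stöger, Xie (2023). Implicit balancing and regularization. COLT.
- Stöger, Soltanolkotabi (2021). Small random initialization is akin to spectral learning. NeurIPS.
- Stöger, Zhu (2025). Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. COLT.
- Tu, Boczar, Simchowitz, Soltanolkotabi, Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. ICML.
- Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. COLT.
- Wu, Rebeschini (2021). Implicit regularization in matrix sensing via mirror descent. NeurIPS.
- Zhu, Davis, Drusvyatskiy, Fazel (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.

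## Appendix A. Related Work

### A.1. Learned eigenfunctions

Li and Lin (2025) analyze learned directions for Gaussian index models under sequence-model observations. Zhu et al. (2026) recover an index space from the gradients of a kernel regressor. Cheng et al. (2026) track linear recursive feature machines with isotropic inputs and a low-rank teacher. Theorem 4.2 instead gives an oracle bound for joint gradient training, with arbitrary singular values and a correlated design.

### A.2. Matrix sensing

The closest results are the small-initialization analyses cited in Section 1, together with the noisy version of Ding et al. (2022). They treat discrete steps, and several allow smaller widths than we do. Stöger and Zhu (2025) obtain a sample size linear in $r$ for factorized gradient descent. They use a spectral initialization, the true rank, and isotropic Gaussian measurements, and their sample size depends on the condition number of the signal.

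To our knowledge, Theorem 3.3 is the first guarantee for the unconstrained flow from small initialization with near-linear dependence on $r$, and the first under an arbitrary bounded restricted condition number. Its form follows the guarantees for greedy selection and hard thresholding, which control the rank explicitly (Shalev-Shwartz et al., 2011; Jain et al., 2014).

### A.3. Mirror descent and the tools used here

For commuting measurements, the factorized flow is a mirror flow (Gunasekar et al., 2017; Woodworth et al., 2020). This fails in general (Li et al., 2022), and the flow need not minimize the nuclear norm (Li et al., 2021). Wu and Rebeschini (2021) analyze matrix mirror descent itself. Our variable $Y_t$ below is the analogue of their dual variable.

Conservation of $U^\top U-V^\top V$ is well known (Arora et al., 2018; Du et al., 2018), and Min et al. (2021) use its spectrum to prove convergence. The Fourier representation in Lemma B.2 follows the method of Hiai and Kosaki (1999). The static factor inequalities in Lemma B.3 come from Tu et al. (2016) and Ge et al. (2017). The main new step is Proposition B.4.

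## Appendix B. Proofs for Results on Gradient Flow

The difficulty is that the flow can be slow while $G_t$ is large, because the factors are small in the directions where they need to grow. We compare two facts on a short time window. If $G_t$ is large and nearly constant, those directions grow exponentially, which cannot continue for long. If $G_t$ changes, restricted convexity forces the loss to decrease. This comparison bounds the duration of every plateau. The resulting bound on $\int\|G_t\|_{(k)}\,dt$ then limits how many singular values can grow.

### B.1. The transfer matrix and its logarithm

Put
$$J=\begin{pmatrix}I_{d_1}&0\\0&-I_{d_2}\end{pmatrix},\qquad \bar G_t=\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix},\qquad M_t=W_tW_t^\top,\qquad v_t=\|\bar G_tW_t\|_F.$$
Then $\dot W_t=-\bar G_tW_t$ and $\frac d{dt}\mathcal L(X_t)=-v_t^2$. For an interval $I$, let $E_I=\int_Iv_t^2\,dt$ be the decrease of the loss over $I$.

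Let $\dot g_t=-\bar G_tg_t$ with $g_0=I$, so that $W_t=g_tW_0$. Since $J\bar G_t=-\bar G_tJ$, we have $g_t^\top Jg_t=g_tJg_t^\top=J$. In particular, $W_t^\top JW_t$ is constant and $\|g_t^{-1}\|=\|g_t\|$. Define $Y_t=\log(g_tg_t^\top)$.

**Lemma B.1.** We have $e^{\|Y_t\|}\le(1+2\|W_0\|^2/\alpha^2)(1+2\|W_t\|^2/\alpha^2)$.

*Proof.* Choose $O\in\mathbb R^{m\times d_1}$ with orthonormal columns such that $Q=W_0O$ satisfies $N:=Q^\top JQ\succeq\alpha^2I$. Set $S=2QN^{-1}Q^\top-J$. Multiplying out gives $SJS=J$, so $\|S^{-1}\|=\|S\|$.

Every vector has the form $x=JQc+x'$ with $Q^\top x'=0$, and then $x^\top Sx=c^\top Nc-x'^\top Jx'$. The form $J$ has exactly $d_1$ positive eigenvalues and is positive definite on the $d_1$-dimensional range of $JQ$. It is therefore nonpositive on $\ker Q^\top$, which is $J$-orthogonal to that range. Hence $S\succ0$, and $S\succeq\|S\|^{-1}I$.

It follows that $e^{\|Y_t\|}=\|g_t\|^2\le\|S\|\,\|g_tSg_t^\top\|$. Finally, $g_tSg_t^\top=2W_tON^{-1}O^\top W_t^\top-J$. ∎

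For a symmetric matrix $Y$ with eigenvalues $y_i$, let $\Psi_Y$ multiply the $(i,j)$ entry of a matrix, written in an eigenbasis of $Y$, by $\psi(y_i-y_j)$. Here $\psi(x)=x\coth(x/2)$ and $\psi(0)=2$. We have $\frac d{dt}e^{Y_t}=-\bar G_te^{Y_t}-e^{Y_t}\bar G_t$. The divided-difference formula for the derivative of the matrix logarithm therefore gives
$$\dot Y_t=-\Psi_{Y_t}(\bar G_t).\tag{7}$$

**Lemma B.2.**

(a) $\Psi_Y$ is self-adjoint, with spectrum in $[2,2+2\|Y\|]$.

(b) $\|\Psi_Y(B)\|_*\le(2+3\|Y\|)\|B\|_*$.

(c) If $B$ and $B'$ are nondecreasing functions of the same symmetric matrix, then $\langle\Psi_Y(B),B'\rangle\ge2\langle B,B'\rangle$.

*Proof.* Part (a) follows from $2\le\psi(x)\le2+|x|$. The partial fraction expansion of $\coth$ gives
$$\psi(x)-2=\sum_{j\ge1}\frac{4x^2}{x^2+4\pi^2j^2}=\int_0^\infty(1-\cos ux)\,w(u)\,du,$$
where
$$w(u)=\sum_{j\ge1}8\pi je^{-2\pi ju}=\frac{2\pi}{\sinh^2\pi u}\le\frac2{\pi u^2}.$$
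Writing $B_u=e^{iuY}Be^{-iuY}$, we obtain
$$\Psi_Y(B)=2B+\int_0^\infty\Big(B-\frac{B_u+B_{-u}}2\Big)w(u)\,du.$$
By unitary invariance and Taylor's formula, the bracket has nuclear norm at most $2\min(1,u^2\|Y\|^2)\|B\|_*$. Integration proves (b).

For (c), use a common eigenbasis in which the eigenvalues of $B$ and $B'$ are both nondecreasing. The squared moduli of the entries of a unitary matrix form a doubly stochastic matrix. Birkhoff's theorem and the rearrangement inequality give $\operatorname{tr}(B_{\pm u}B')\le\operatorname{tr}(BB')$. ∎

### B.2. A dissipation inequality

Let $S_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$, and put $b_\tau(t)=\|S_\tau(\bar G_t)\|_F$. For every matrix $B$,
$$|\langle\bar G_t,B\rangle|\le\tau\|B\|_*+b_\tau(t)\|B\|_F.\tag{8}$$

**Lemma B.3.** (a) For stacked factors $W=\binom UV$ and $W'=\binom{U'}{V'}$,
$$\|WW^\top-W'W'^\top\|_F^2\le4\|UV^\top-U'V'^\top\|_F^2+\|W^\top JW\|_F^2+\|W'^\top JW'\|_F^2.$$

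(b) If $t,t'$ lie in an interval $I$ of length $h$, then for every $\tau\ge0$,
$$\langle G_t-G_{t'},X_t-X_{t'}\rangle\le(v_t+v_{t'})\sqrt{hE_I}+\tau hE_I+\big(b_\tau(t)+b_\tau(t')\big)\|M_t-M_{t'}\|_F.$$

*Proof.* (a) Let $P=WW^\top-W'W'^\top$. Comparing blocks gives $\|P\|_F^2=4\|UV^\top-U'V'^\top\|_F^2+\operatorname{tr}(PJPJ)$. The trace equals $\|W^\top JW\|_F^2+\|W'^\top JW'\|_F^2-2\|W^\top JW'\|_F^2$.

(b) Choose an orthogonal $O$ that minimizes the Frobenius norm of $D=W_t-W_{t'}O$. Then $\|D\|_F^2\le hE_I$ by Cauchy–Schwarz, and $W_t^\top W_{t'}O$ is symmetric and positive semidefinite. With $S=W_t+W_{t'}O$, the matrix $D^\top S$ is symmetric and $S^\top S\succeq D^\top D$. Since $M_t-M_{t'}=(DS^\top+SD^\top)/2$,
$$2\|M_t-M_{t'}\|_F^2=\operatorname{tr}(D^\top DS^\top S)+\|D^\top S\|_F^2\ge\|DD^\top\|_F^2.$$
Expanding $M_t-M_{t'}$ around each endpoint gives
$$\langle G_t-G_{t'},X_t-X_{t'}\rangle=\langle\bar G_tW_t-\bar G_{t'}W_{t'}O,\,D\rangle-\tfrac12\langle\bar G_t+\bar G_{t'},DD^\top\rangle.$$
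Apply Cauchy–Schwarz to the first term and (8) to the second. ∎

**Proposition B.4.** There is a universal constant $C_1$ with the following property. Let $\mathcal L$ be $(k,\kappa)$-regular, let $\ell\ge1$, and let $\|W_0\|_F^2\le\omega$. Suppose that throughout a bounded interval $\mathcal I$,
$$\|Y_t\|\le6\ell,\qquad \|\bar G_t\|_{(2k)}\le\Gamma,\qquad \operatorname{tail}_k(M_t)\le\omega.$$
Then for every $\tau\ge C_1\ell\max\{\Gamma/\sqrt k,\ 1/|\mathcal I|\}$,
$$\tau\int_{\mathcal I}b_\tau(t)^2\,dt\lesssim\kappa^3\ell^4E_{\mathcal I}+\kappa\ell\,\Gamma|\mathcal I|\,\omega^2.$$

*Proof.* Divide $\mathcal I$ into windows of equal length $h\in[C_1\ell/\tau,\,2C_1\ell/\tau]$, and fix one window $I$. Put $p(t,t')=\|\bar G_t-\bar G_{t'}\|_{(2k)}$, which is at most $2\Gamma$.

**Step 1: a large gradient must change.** Fix $t'\in I$, let $B=S_\tau(\bar G_{t'})$, and write $\Psi=\Psi_{Y_t}$. Both $B$ and $\bar G_{t'}-B$ are nondecreasing functions of $\bar G_{t'}$, and their inner product is $\tau\|B\|_*$. Lemma B.2(c) gives
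$$\langle\Psi B,\bar G_{t'}\rangle\ge\langle\Psi B,B\rangle+2\tau\|B\|_*.$$
By Lemma B.2(a) and (b), we have $\|\Psi B\|_F^2\lesssim\ell\langle\Psi B,B\rangle$ and $\|\Psi B\|_*\lesssim\ell\|B\|_*$. Inequality (1) and the assumption $\tau\ge C_1\ell\Gamma/\sqrt k$ then give
$$|\langle\Psi B,\bar G_t-\bar G_{t'}\rangle|\le\tfrac12\langle\Psi B,B\rangle+C\ell\,p(t,t')^2+\tau\|B\|_*.$$
Combining these bounds with (7),
$$-\frac d{dt}\langle B,Y_t\rangle\ge\|B\|_F^2+\tau\|B\|_*-C\ell\,p(t,t')^2.$$
The integral of the left side over $I$ is at most $12\ell\|B\|_*\le\tau h\|B\|_*$. Therefore
$$h\,b_\tau(t')^2\lesssim\ell\int_Ip(t,t')^2\,dt.\tag{9}$$

**Step 2: a changing gradient lowers the loss.** Put $\delta=\|X_t-X_{t'}\|_F$. Since $X_t$ is a block of $M_t$, we have $\operatorname{tail}_{2k}(X_t-X_{t'})\le2\omega$. Condition (5), Lemma B.3(a), and condition (4) applied in both orders give
$$p(t,t')\lesssim\delta+\omega,\qquad \|M_t-M_{t'}\|_F\lesssim\delta+\omega,\qquad \langle G_t-G_{t'},X_t-X_{t'}\rangle\ge\frac{2\delta^2}\kappa-8\omega^2.$$
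Apply Lemma B.3(b) at a level $\tau'\ge\tau$, and absorb the terms linear in $\delta$ by Young's inequality. This yields
$$p(t,t')^2\lesssim\kappa(v_t+v_{t'})\sqrt{hE_I}+\kappa\tau'hE_I+\kappa^2\big(b_{\tau'}(t)^2+b_{\tau'}(t')^2\big)+\kappa\omega^2.$$
Insert this into (9) and integrate over $t'\in I$. Since $\int_Iv_t\,dt\le\sqrt{hE_I}$ and $\tau'h\ge1$,
$$\int_Ib_\tau^2\lesssim\kappa\ell\,\tau'h^2E_I+\kappa^2\ell\int_Ib_{\tau'}^2+\kappa\ell h\,\omega^2.$$

**Step 3: recursion over levels.** Let $q(\tau)=\tau\int_{\mathcal I}b_\tau^2$, which vanishes for $\tau\ge\Gamma$. Summing over the windows gives, for a universal $C\ge1$,
$$q(\tau)\le C\kappa\ell^3\frac{\tau'}\tau E_{\mathcal I}+C\kappa^2\ell\frac\tau{\tau'}q(\tau')+C\kappa\ell\,\Gamma|\mathcal I|\,\omega^2.$$
Choose $\tau'=2C\kappa^2\ell\tau$, so that the coefficient of $q(\tau')$ is $1/2$. The hypothesis on $\tau$ also holds for $\tau'$. Iterating until the level exceeds $\Gamma$ proves the claim. ∎

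### B.3. Proof of Theorem 3.3

Replace $W_t$ by $\sqrt T\,W_{Tt}$, $Z$ by $TZ$, and $\mathcal L$ by $T^2\mathcal L(\cdot/T)$. This preserves (3)–(5), so we may assume $T=1$. No implicit constant below depends on $C_0$. Since $\alpha^2\le\|W_0\|_F^2$, Condition 3 implies $\ell\ge C_0\kappa\log R$.

Put $\omega=R^{-2}$. Let $t_*\le1$ be the largest time such that $\operatorname{tail}_k(M_t)\le\omega$ on $[0,t_*]$. We have $t_*>0$. We work on $[0,t_*]$ and show at the end that $t_*=1$.

**Step 1: bounds in terms of the loss.** Put
$$F_t=\mathcal L(X_t)-\mathcal L(Z),\qquad H_t=\max(F_t,\kappa k),\qquad e_t=\|X_t-Z\|_F.$$
Since $\operatorname{tail}_{2k}(X_t-Z)\le\omega$, inequality (1) gives $|\langle B,X_t-Z\rangle|\le\|B\|_{(k)}(3e_t+\omega)$ for every $B$. Condition 2 and (4) then give $F_t\ge e_t^2/\kappa-\omega^2-\sqrt k(3e_t+\omega)$. Together with (5), and with (4) in the reverse order, this yields
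$$e_t\lesssim\sqrt{\kappa H_t},\qquad \|G_t\|_{(k)}\le\sqrt k+e_t+\omega\lesssim\sqrt{\kappa H_t},\qquad F_t\le\langle G_t,X_t-Z\rangle+\omega^2.\tag{10}$$
As $e_0\le R$, it follows that $H_t\le H_0\lesssim R^2$.

The singular value decomposition of $Z$ provides stacked factors $W_*$ with $r$ columns and $W_*^\top JW_*=0$. Put $M_*=W_*W_*^\top$, so that $\|M_*\|_F=2\|Z\|_F$. Lemma B.3(a) gives
$$\|M_t-M_*\|_F\lesssim\sqrt{\kappa H_t}.\tag{11}$$
Hence $\|W_t\|^2\le CR^2\le e^\ell$. Lemma B.1 and Condition 3 now give $\|Y_t\|\le6\ell$.

**Step 2: the time needed to halve the loss.** Fix $\eta\ge\kappa k$, and consider the interval
$$\mathcal I=\{t\le t_*:\ \eta/2<F_t\le\eta\}.$$
We claim that
$$|\mathcal I|\lesssim\sqrt{\kappa k/\eta}.\tag{12}$$
By (10), we may take $\Gamma=C\sqrt{\kappa\eta}$ in Proposition B.4. Set $\tau=C_2\kappa^{7/2}\ell^4\sqrt{\eta/k}$, where the universal constant $C_2$ is large enough that $\tau\ge C_1\ell\Gamma/\sqrt k$. If $|\mathcal I|<C_1\ell/\tau$, then (12) holds. We assume otherwise.

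For $t\in\mathcal I$, split $M_t=M'+M''$ after its $r$ leading eigenvalues. By (11) and the Eckart–Young theorem, both $\|M''\|_F$ and $\|M'-M_*\|_F$ are $O(\sqrt{\kappa\eta})$. The matrix $M'-M_*$ has rank at most $2r$, so (8) gives
$$\langle\bar G_t,M'-M_*\rangle\lesssim\big(b_\tau(t)+\tau\sqrt r\big)\sqrt{\kappa\eta}.$$
Next, $M''=W_t\Pi W_t^\top$ for an orthogonal projection $\Pi$, and $\operatorname{tr}M''\le\sqrt k\|M''\|_F+\omega$. Therefore
$$\langle\bar G_t,M''\rangle=\langle\bar G_tW_t,W_t\Pi\rangle\le v_t\sqrt{\operatorname{tr}M''}\lesssim v_t(\kappa k\eta)^{1/4}.$$
The two left sides add up to $2\langle G_t,X_t-Z\rangle$, which is at least $\eta/2$ by (10). Moreover, $\tau\sqrt{r\kappa\eta}\le C_2C_0^{-1/2}\eta$, because $k\ge C_0(\kappa\ell)^8r$. For large $C_0$ this term can be absorbed, and we obtain
$$\eta\lesssim\kappa\,b_\tau(t)^2+v_t^2\sqrt{\kappa k/\eta}.$$
Integrate over $\mathcal I$, using $E_{\mathcal I}\le\eta$ and Proposition B.4:
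$$\eta|\mathcal I|\lesssim\frac{\kappa^4\ell^4\eta}\tau+\kappa^2\sqrt k\,\omega^2|\mathcal I|+\sqrt{\kappa k\eta}.$$
The first term is $O(\sqrt{\kappa k\eta})$. The second can be absorbed, since $\kappa^2\sqrt k\,\omega^2\le1$ and $\eta\ge C_0$. This proves (12).

If $F_t>\kappa k$, summing (12) over $\eta=2^jF_t$ for $j\ge0$ gives $t\lesssim\sqrt{\kappa k/F_t}$. Since $t\le1$, in all cases
$$H_t\lesssim\min\{R^2,\ \kappa k/t^2\}.\tag{13}$$

**Step 3: few singular values can grow.** If $k\ge d_1+d_2$, then $t_*=1$ trivially. Otherwise, consider the exterior power $\wedge^kg_t$. It solves a linear equation whose generator is symmetric. The largest eigenvalue of this generator is the sum of the $k$ largest eigenvalues of $-\bar G_t$, which is at most $\sqrt k\|G_t\|_{(k)}$. Since $\|\wedge^kg_t\|=\prod_{i\le k}s_i(g_t)$, Grönwall's inequality together with (10) and (13) gives
$$\log s_k(g_t)\le\frac1{\sqrt k}\int_0^t\|G_u\|_{(k)}\,du\lesssim\kappa\int_0^1\min(R,1/u)\,du\lesssim\kappa\log R.$$
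Approximating $g_t$ by its best rank-$k$ approximation, we find
$$\operatorname{tail}_k(M_t)\le s_{k+1}(g_t)^2\|W_0\|_F^2\le R^{(C-C_0)\kappa}\le\omega/2$$
when $C_0$ is large. By continuity, $t_*=1$. The three conclusions follow from (10), (13) and the definition of $t_*$. ∎

### B.4. Proof of Theorem 3.4

Again let $T=1$. Let $t_1\in(1,\infty]$ be the first time after $1$ at which $\|W_t-W_1\|_F=\rho$. Since $\ell\ge\kappa$, we have $\kappa\sqrt k\le\rho^2\le\|Z\|_F$. By (11) and (13), it follows that $\|W_t\|^2\lesssim\|Z\|_F$ on $[1,t_1)$. Lemma B.1 then gives $\|Y_t\|\lesssim\ell$ on this interval.

Let $\mathcal I\subset[1,t_1)$ be the interval on which $\eta/2<\mathcal L(X_t)\le\eta$. Condition (6) gives $\|\mathcal A^*z\|\le\|z\|_2$, and the residual lies in the range of $\mathcal A$. Hence, for $t,t'\in\mathcal I$,
$$\|G_t\|\le\sqrt{2\eta},\qquad \|G_t\|_F\ge\varsigma\sqrt\eta,\qquad \|G_t-G_{t'}\|_F^2\le d_1\langle G_t-G_{t'},X_t-X_{t'}\rangle.$$

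Take a window $I\subset\mathcal I$ of length $h=C\ell\sqrt{d_1}/(\varsigma\sqrt\eta)$. Fix $t'\in I$ and put $B=\bar G_{t'}$. By (7) and Lemma B.2(a),
$$-\frac d{dt}\langle B,Y_t\rangle\ge\|B\|_F^2-C'\ell\|\bar G_t-B\|_F^2.$$
The integral of the left side over $I$ is $O(\ell\sqrt{d_1}\|B\|_F)$. For large $C$, this is at most $h\|B\|_F^2/2$. Now average over $t'\in I$, and apply Lemma B.3(b) with $\tau=\sqrt{2\eta}$, for which $b_\tau=0$. The result is
$$\varsigma^2\eta\lesssim\ell d_1\,h\sqrt\eta\,E_I.$$
Since $E_{\mathcal I}\le\eta$, this bounds the number of disjoint windows in $\mathcal I$, and we obtain $|\mathcal I|\lesssim\ell^3d_1^2\varsigma^{-4}\eta^{-1/2}$.

The length of the path of $W_t$ over $\mathcal I$ is therefore at most
$$\sqrt{|\mathcal I|\,\eta}\lesssim\ell^{3/2}d_1\varsigma^{-2}\eta^{1/4}.$$
Sum over $\eta=2^{-j}\mathcal L(X_1)$ for $j\ge0$, and use $\mathcal L(X_1)\lesssim\kappa k$. The flow is stationary if the loss reaches zero. The total length is thus less than $\rho$ when $C_*$ is large, so $t_1=\infty$.

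Consequently $W_t$ converges. The loss tends to zero because every $\mathcal I$ is bounded. Finally, $\|X_t-X_1\|_F\lesssim\rho(\|W_1\|+\rho)$ and $\|X_1-Z\|_F\lesssim\kappa\sqrt k\le\rho^2$, which gives the stated bound. ∎

## Appendix C. Proofs for the Statistical Results

In this appendix, implicit constants may depend on the fixed parameters in each statement.

### C.1. Proof of Theorem 4.2

Let $Z$ be the best rank-$r^*$ approximation of $\Theta^*$. Then $\|\Theta^*-Z\|_F^2\le\sigma^2K^*\le\sigma_0^2$. With $c\le1$ chosen below, set
$$\kappa=16\kappa_0,\qquad \ell=\gamma\log n+\log(1/c),\qquad k=\lceil C_0(\kappa\ell)^8r^*\rceil.$$
Then $kd_2\lesssim K^*\log^8n$, so $kd_2/n$ is as small as we need when $C$ is large.

**Condition 1.** We use the matrix deviation inequality of Liaw et al. (2017). If $\Xi$ has $n$ independent isotropic sub-Gaussian rows and $\mathcal S$ is a symmetric subset of the unit ball, then with probability at least $1-2e^{-u^2}$,
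$$\sup_{x\in\mathcal S}\big|\,\|\Xi x\|_2-\sqrt n\|x\|_2\big|\lesssim w(\mathcal S)+u,$$
where $w$ is the Gaussian width. Let $\mathcal S$ be the image under $\Sigma^{1/2}$ of the matrices with unit Frobenius norm and rank at most $2k$. A contraction does not increase Gaussian width, so $w(\mathcal S)\lesssim\sqrt{kd_2}$. Taking $u=\sqrt{d_2}$ shows that $\mathcal AB=(2n)^{-1/2}(\langle A_i,B\rangle)_i$ satisfies (6), with probability at least $1-2e^{-d_2}$.

**Condition 2.** We have
$$\nabla\mathcal L(Z)=-\frac1{2n}\sum_i\big(\epsilon_i+\langle A_i,\Theta^*-Z\rangle\big)A_i.$$
Its mean has Frobenius norm at most $\sigma\sqrt{K^*}$. Tested against a rank-one matrix of unit norm, each summand has sub-exponential norm $O(\sigma_0)$. Bernstein's inequality and $1/4$-nets of the two unit spheres bound the operator norm of the centered sum by $O(\sigma\sqrt{d_2})$, with probability at least $1-2e^{-d_2}$. Hence $\|\nabla\mathcal L(Z)\|_{(k)}\lesssim\sigma\sqrt{kd_2}$. This gives Condition 2 for a small $c=c(\psi_0)$.

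**Condition 3.** We have $c\le T\sigma_0\le\sqrt n$ and $R\le n^{b+2}$. Both inequalities hold with $\gamma_0=1+C_0\kappa(b+2)$.

Theorem 3.3 now gives $\|X_T-Z\|_F^2\lesssim k/T^2\lesssim\sigma^2kd_2$, which proves the risk bound.

**The ESD.** Let $\mathcal T$ map $B\in\mathbb R^{d_2\times m}$ to the function $A\mapsto\langle A,U_TB^\top\rangle$ in $L^2$. The integral operator of $\mathbf k_{U_T}$ is $\mathcal T\mathcal T^*$, and the fitted function is $\hat f=\mathcal TV_T$. Truncating $U_T$ to rank $k$ produces an operator of rank at most $kd_2$. Since $\Sigma\preceq I$, it follows that $s_{kd_2+1}(\mathcal T)\le s_{k+1}(U_T)$.

Theorem 3.3 gives $s_{k+1}(U_T)^2\le1/(TR^2)$. Undoing the rescaling in (11) and (13) gives
$$\|V_T\|_F^2\le\sqrt k\|M_T\|_F+\operatorname{tail}_k(M_T)\lesssim R^2/T.$$
Thus $\|\hat f-P_{kd_2}\hat f\|_{L^2}^2\lesssim T^{-2}$. Combining this with the risk bound,
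$$\|f^*-P_{kd_2}f^*\|_{L^2}^2\lesssim\sigma^2kd_2.$$
The left side does not increase when more eigenfunctions are included. Therefore $d^\dagger(\mathbf k_{U_T})\lesssim kd_2\lesssim K^*\log^8n$. ∎

### C.2. Proof of Proposition 4.3

(1) Consider the matrices with entries $\pm\sigma/2$ in the first $r$ rows and zeros elsewhere. They belong to the class. Two of them that differ in one entry are at squared distance $\sigma^2$, and their sampling distributions have Kullback–Leibler divergence at most $n\sigma^2/(2\sigma_0^2)=1/2$. Assouad's lemma gives the claim.

(2) Put $\Phi_j=\mathbb E[A\phi_j(A)]$, so that the coefficients of $f^*$ are $\theta_j=\langle\Theta^*,\Phi_j\rangle$. Bessel's inequality gives $\sum_j\langle B,\Phi_j\rangle^2\le\|B\|_F^2$ for all $B$. Hence $\|\Phi_j\|_F\le1$ and $\sum_j\|\Phi_j\|_F^2\le d_1d_2$.

Take $\Theta^*=\sigma_0uv^\top/\sqrt{d_1d_2}$, where $u$ and $v$ have independent random signs as entries. Applying Khintchine's inequality in $v$ and then in $u$ gives
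$$\mathbb E\theta_j^4\le9\sigma_0^4\|\Phi_j\|_F^4/(d_1d_2)^2.$$
Some choice of signs therefore satisfies $\sum_j\theta_j^4\le9\sigma_0^4/(d_1d_2)$. By Cauchy–Schwarz, any $K$ coefficients then carry energy at most $3\sigma_0^2\sqrt{K/(d_1d_2)}$.

On the other hand, $\|f^*\|_{L^2}^2\ge\sigma_0^2/\kappa_0$. If $K\le d_1d_2/(36\kappa_0^2)$, the remaining energy is at least $\sigma_0^2/(2\kappa_0)$. This is at most $K\sigma^2$ only if $K\ge n/(2\kappa_0)$. ∎

### C.3. Proof of Corollary 4.4

Take $Z=\Theta^*$, $\kappa=16\kappa_0$, $\ell=\gamma\log(d_2/\varepsilon)$ and $k=\lceil C_0(\kappa\ell)^8r\rceil$. For large $C$, the assumed range of $n$ forces $\ell\le k\le d_2$ and $d_1\ge32$. As in Section C.1, condition (6) holds with probability at least $1-2e^{-d_2}$.

For $n\le N$, a standard Gaussian $n\times N$ matrix has smallest singular value at least $\sqrt N-\sqrt n-u$ with probability at least $1-e^{-u^2/2}$. Take $N=d_1d_2$ and $u=\sqrt N/4$. We may then use $\varsigma=(8\kappa_0)^{-1/2}$ outside an event of probability at most $e^{-d_2}$.

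Set $T=(d_2/\varepsilon)^q$. Then $\rho\lesssim d_2^3T^{-1/2}$. For a large $q=q(\kappa_0)$, we have $\rho\le1$, and the error bound in Theorem 3.4 is at most $\varepsilon$. Condition 2 holds because $\nabla\mathcal L(Z)=0$. Since $R\le T^2$, Condition 3 holds with $\gamma_0=q(1+2C_0\kappa)$. Theorem 3.4 completes the proof. ∎
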